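# The Critical Dimension of Radial Mexican Hat Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

The dilates by powers of $a>1$ and translates along $b\mathbb Z^n$ of the radial Mexican hat form a frame of $L^2(\mathbb R^n)$ for all $b$ below some $b_0$. We show that, for each fixed $a$, the best possible $b_0$ is $(2\pi+o(1))/\sqrt{\log n}$ as $n\to\infty$. Beyond this threshold the family is an incomplete Riesz sequence.

For $a\ge2$ we locate the transition more precisely: it occurs at $2ne^{-4\pi^2/b^2}=-\log(1-a^{-4})+o(1)$. The classical family, with $a=2$ and $b=1$, is a frame in every dimension up to $4.4\times10^{15}$ and is incomplete in every dimension from $4.6\times10^{15}$ on.

Finally, if $b=c/\sqrt{\log n}$ with $c<2\pi$ fixed, the ratio of the frame bounds stays bounded as $n\to\infty$.

# Chapter 1. Introduction

A wavelet network approximates an unknown mapping by dilates and translates of one function. A frame inequality guarantees that every square-integrable mapping can be reached with stable weights. Since the number of units in a given region at a given scale is proportional to $b^{-n}$, one would like the translation step $b$ to be large.

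The thesis [1] carries the frame criterion of Daubechies [2] over to $n$ variables. Its Theorem 1 provides a $b_0>0$ below which a single-scaling family is a frame, and its Section 2.4.3 applies this to radial wavelets such as the Mexican hat $(n-|x|^2)e^{-|x|^2/2}$. The same frequency profile is used in every dimension, so the Calderón sum does not depend on $n$. One might hope that $b_0$ need not depend on $n$ either.

To our knowledge, later work does not decide this. Lemvig and van Velthoven [3] sharpened the sufficient conditions, but the failure of a sufficient condition says nothing about the family itself. Bui and Laugesen [4] solved Meyer's Mexican hat problem on the line, where the family with $a=2$, $b=1$ is complete in $L^p$ for $1<p<\infty$. We find that its radial analogue in high dimension is not complete even in $L^2$.

Chapter 2 states the results. Chapter 3 reduces them to estimates on orthogonal projections, and Chapter 4 compares them with earlier criteria. Chapter 5 concludes, and the theorems are proved in the Appendix.

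# Chapter 2. Radial Wavelet Frames in High Dimensions

## 2.1 The wavelet family

Fix $a>1$ and $s>0$. Let $\hat\psi(\omega)=|\omega|^se^{-|\omega|^2/2}$ on $\mathbb R^n$, where $|\cdot|$ is the Euclidean norm. Up to a constant, $s=2$ gives the radial Mexican hat. Put
$$\Psi_n(a,b)=\{a^{jn/2}\psi(a^jx-bk):j\in\mathbb Z,\ k\in\mathbb Z^n\}.$$

**Definition.** A family $\{f_i\}$ is a *frame* if there are $0<A\le B<\infty$ with $A\|f\|^2\le\sum|\langle f,f_i\rangle|^2\le B\|f\|^2$ for all $f$. It is a *Riesz sequence* if $\|\sum c_if_i\|^2\asymp\sum|c_i|^2$ for finite sums. It is *incomplete* if its span is not dense, in which case it is not a frame.

Throughout we write
$$T=\frac{4\pi^2}{b^2},\qquad \mu=2ne^{-T},\qquad \mu_*(a)=-\log(1-a^{-2s}).$$

## 2.2 The critical step

**Theorem 1.** *Let $a>1$, $s>0$ and $\epsilon>0$, and let $\ell$ be the least positive integer with $a^\ell\ge2$. There is an $n_0$ such that for all $n\ge n_0$ and all $b>0$:*

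*(i) if $\mu\le\mu_*(a^\ell)-\epsilon$, then $\Psi_n(a,b)$ is a frame of $L^2(\mathbb R^n)$;*

*(ii) if $\mu\ge\mu_*(a)+\epsilon$, then $\Psi_n(a,b)$ is an incomplete Riesz sequence.*

The proof occupies Appendices A.1–A.3. It follows that the largest admissible $b_0$ satisfies $4\pi^2/b_0^2=\log n+O(1)$. For $a\ge2$ we have $\ell=1$, the two bounds meet, and
$$b_0=\frac{2\pi}{\sqrt{\log(2n/\mu_*(a))+o(1)}}.$$

The estimates are explicit enough to treat the classical parameters.

**Theorem 2.** *The Mexican hat family $\Psi_n(2,1)$, with $s=2$, is a frame for all $n\le4.4\times10^{15}$. It is an incomplete Riesz sequence for all $n\ge4.6\times10^{15}$.*

This is proved in Appendix A.4.

## 2.3 The ratio of the frame bounds

Let $m$ and $M$ be the infimum and supremum over $t>0$ of the Calderón sum $\sum_j(a^jt)^{2s}e^{-(a^jt)^2}$. They are positive, finite and independent of $n$.

**Theorem 3.** *Fix $a>1$ and $s>0$. If $\Psi_n(a,b)$ is a frame with optimal bounds $A,B$, then $B/A\ge\max(M,\mu T^s)/m$. If $n$ and $b$ vary so that $b\to0$ and $\mu T^s\to0$, then the family is eventually a frame and $B/A\to M/m$.*

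The second assertion covers $b=c/\sqrt{\log n}$ for every fixed $c\in(0,2\pi)$. See Appendix A.5 for the proof.

# Chapter 3. Multilevel Criteria

## 3.1 Reduction to Gaussian spaces

Take Fourier transforms and set $\omega=2\pi\xi/b$. Up to a unitary map and a common constant, the family becomes
$$h_{j,k}(\xi)=a^{-jn/2}h(a^{-j}\xi)e^{-2\pi ik\cdot a^{-j}\xi},\qquad h=T^{s/2}|\xi|^sG,\qquad G=e^{-T|\xi|^2/2}.$$
Let $Q=[-\frac12,\frac12]^n$. Parseval's identity gives
$$\sum_k|\langle F,h_{j,k}\rangle|^2=a^{jn}\int_Q\Big|\sum_kF(a^j(u+k))h(u+k)\Big|^2du.\tag{3.1}$$
For any weight $w\ge0$ that is positive where $h\ne0$, Cauchy–Schwarz therefore gives the upper frame bound
$$\Big(\sup_u\sum_k\frac{h(u+k)^2}{w(u+k)}\Big)\Big(\sup_\xi\sum_jw(a^j\xi)\Big),\tag{3.2}$$
with $0/0=0$. This is finite for $w=\min(|\xi|^{2s},|\xi|^{-2})$. So only the lower frame and Riesz bounds are in question.

Put
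$$\theta(t)=\sum_{k\in\mathbb Z}e^{-T(t+k)^2},\qquad\varphi(t)=\frac{e^{-Tt^2/2}}{\sqrt{\theta(t)}},\qquad\Phi(\xi)=\prod_i\varphi(\xi_i).$$
Let $V_0$ consist of the functions $p\Phi$, where $p$ is $\mathbb Z^n$-periodic and square-integrable on $Q$. Then $\|p\Phi\|=\|p\|_{L^2(Q)}$. Let $DF=a^{-n/2}F(\cdot/a)$, and let $P_j$ be the orthogonal projection onto $V_j=D^jV_0$.

The functions $G_{j,k}$, defined like $h_{j,k}$, form a Riesz basis of $V_j$ with bounds $(\min\theta)^n$ and $(\max\theta)^n$. Moreover $h_{j,k}=T^{s/2}a^{-sj}|\xi|^sG_{j,k}$. Hence the family is a frame exactly when
$$\int|g|^2|\xi|^{-2s}\,d\xi\le C\sum_ja^{-2sj}\|P_jg\|^2\tag{3.3}$$
for all $g\in L^2$ with compact support in $\mathbb R^n\setminus\{0\}$. It is a Riesz sequence exactly when
$$\sum_ja^{2sj}\|v_j\|^2\le C\int\Big|\sum_jv_j\Big|^2|\xi|^{2s}\,d\xi\tag{3.4}$$
for all finite sums with $v_j\in V_j$. Here $C$ may depend on $n$ and $b$.

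This suggests the value of $\mu_*$. Projecting a low-frequency function onto $V_j$ retains a fraction $\theta(0)^{-n}\approx e^{-\mu}$ of its energy. Each further level should thus multiply the residual energy by $1-e^{-\mu}$, while the weight grows by $a^{2s}$. The two effects balance at $\mu=\mu_*$. The next lemma is the tool that makes this precise.

## 3.2 Two sufficient conditions

Call $\Pi_j=D^j\Pi_0D^{-j}$ a *ladder* if these are increasing orthogonal projections and $1_{\{|\xi|\le c\}}\le\Pi_0\le1_{\{|\xi|\le C\}}$ for some $c,C>0$. Summing geometric series gives
$$\sum_ja^{-2sj}\|\Pi_jg\|^2\asymp\int|g|^2|\xi|^{-2s},\qquad\sum_ja^{2sj}\|(I-\Pi_j)F\|^2\asymp\int|F|^2|\xi|^{2s}.\tag{3.5}$$

**Lemma 1.** *Let $(\Pi_j)$ be a ladder.*

*(a) Put $\rho=\|(I-P_0)\Pi_0\|$ and $\delta_d=\|(I-\Pi_d)P_0\Pi_0\|$. The family is a frame if*
$$\rho+\sum_{d\ge1}a^{sd}\delta_d<a^{-s}.$$

*(b) Put $\sigma=(1-\|\Pi_{-1}P_0\|^2)^{1/2}$ and $\eta_d=\|(I-\Pi_d)P_0\|$. The family is a Riesz sequence if*
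$$\sigma>a^{-s}+2(1+a^s)\sum_{d\ge0}a^{sd}\eta_d.$$

*Proof.* (a) Let $g$ be as in (3.3) and put $x_j=\|\Pi_jg\|$. For a unit vector $F$ in the range of $\Pi_j$, put $F'=(I-P_j)F$. Then
$$F=P_jF+\Pi_{j+1}F'+\sum_{d\ge1}(\Pi_{j+d+1}-\Pi_{j+d})F'.$$
We have $\|F'\|\le\rho$. The $d$-th summand has norm at most $\delta_d$, because $(I-\Pi_{j+d})F=0$. Pairing with $g$ and taking the supremum over $F$ gives
$$x_j\le\|P_jg\|+\rho x_{j+1}+\sum_{d\ge1}\delta_dx_{j+d+1}.$$
The norm $(\sum a^{-2sj}x_j^2)^{1/2}$ is finite, and replacing $x_j$ by $x_{j+l}$ multiplies it by $a^{sl}$. By hypothesis, the last two terms can therefore be absorbed into the left side. With (3.5), this proves (3.3).

(b) Let $F=\sum v_j$ and $r_j=\sum_{l>j}v_l$. Since $r_j-r_{j+1}\in V_{j+1}$,
$$\|r_{j+1}\|\ge\|(I-P_{j+1})r_j\|\ge\sigma\|\Pi_jr_j\|-\|(I-\Pi_j)r_j\|\ge\sigma\|r_j\|-2\|(I-\Pi_j)r_j\|.$$
Since $r_j=F-\sum_{d\ge0}v_{j-d}$, it follows that
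$$\sigma\|r_j\|\le\|r_{j+1}\|+2\|(I-\Pi_j)F\|+2\sum_{d\ge0}\eta_d\|v_{j-d}\|.$$
Write $[y]=(\sum a^{2sj}\|y_j\|^2)^{1/2}$. Then $[r]<\infty$, because $r_j$ is bounded and vanishes for large $j$. Also $[v]\le(1+a^s)[r]$. Hence
$$\Big(\sigma-a^{-s}-2(1+a^s)\sum_da^{sd}\eta_d\Big)[r]\le2\big[((I-\Pi_j)F)_j\big].$$
With (3.5), this proves (3.4). ∎

## 3.3 Adding a dimension

**Lemma 2.** *If $\Psi_n(a,b)$ is a Riesz sequence, then $\Psi_{n'}(a,b)$ is an incomplete Riesz sequence for every $n'>n$.*

*Proof.* It suffices to take $n'=n+1$, with variables $(\xi,t)$. If $v_j\in V_j$ in dimension $n+1$, then $v_j(\cdot,t)\in V_j$ in dimension $n$ for almost every $t$. Apply (3.4), use $|\xi|\le|(\xi,t)|$, and integrate in $t$. This gives (3.4) in dimension $n+1$.

In dimension $n$, the Riesz property provides $F\ne0$ orthogonal to every $h_{j,k}$ except $h_{0,0}$. Choose $0\ne f\in L^2(\mathbb R)$ orthogonal to the one-dimensional space $V_0$. The function $F(\xi)f(t)|\xi|^s/|(\xi,t)|^s$ is nonzero and square-integrable. Its inner product with $h_{j,(k,l)}$ is $\langle F,h_{j,k}\rangle\langle f,G_{j,l}\rangle$. The first factor vanishes for $j\ne0$, and the second for $j=0$. ∎

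# Chapter 4. Connection to Existing Results

## 4.1 Frame criteria

The proof of Theorem 1 of [1] requires
$$m>\sum_{k\ne0}[\beta(2\pi k/b)\beta(-2\pi k/b)]^{1/2},\qquad\beta(\eta)=\sup_\omega\sum_j|\hat\psi(a^j\omega)\hat\psi(a^j\omega+\eta)|.$$
Since $\beta(\eta)\ge\hat\psi(\eta/2)^2$, the $2n$ shortest vectors $k$ contribute at least $2n(T/4)^se^{-T/4}$. So that argument cannot give a $b_0$ larger than $(\pi+o(1))/\sqrt{\log n}$.

As $h\ge0$, the criterion [3, (1.4)] requires
$$\sum_jh(a^j\xi)^2>\sum_j\sum_{k\ne0}h(a^j\xi)h(a^j\xi+k).$$
At $\xi=(T^{-1/2},0,\dots,0)$ the right side is at least $2(n-1)(1+T)^{s/2}e^{-1-T/2}$. This criterion therefore cannot go beyond $(\sqrt2\,\pi+o(1))/\sqrt{\log n}$, and for the family of Theorem 2 it stops before $n=10^7$. Our Theorem 1 reaches the constant $2\pi$ and shows that no criterion can exceed it.

## 4.2 Approximation by Gaussians

Several ingredients are borrowed. The description of $V_0$ by periodic multipliers is that of de Boor, DeVore and Ron [5]. The saturation error of Gaussian approximation at one level was studied by Maz'ya and Schmidt [6]. Correcting residuals level by level goes back to Floater and Iske [7], and Levesley and Hubbert [8] analysed this for Gaussians in one periodic variable. The ladder of Appendix A.2 adapts Meyer's band-limited multiresolution analysis [9].

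# Chapter 5. Conclusions and Future Directions

Tensor products of a one-dimensional frame are frames in every dimension with the same step, at the price of the bounds $A^n$ and $B^n$. The radial Mexican hat behaves differently. Its step must shrink like $1/\sqrt{\log n}$, but a step of that order already gives a bounded ratio $B/A$.

For $1<a<2$ we have located the transition in $\mu$ only between two positive constants. Other radial profiles and other lattices also remain to be studied, since our proof uses the product structure of the Gaussian on $\mathbb Z^n$.

# Appendix A

## A.1 The discrete Gaussian

For $u\in Q$, let $X$ be the random point of $u+\mathbb Z^n$ with $\Pr(X=\xi)=\Phi(\xi)^2$. Its coordinates are independent. For every measurable set $E$,
$$\|1_E\,p\Phi\|^2=\int_Q|p(u)|^2\Pr(X\in E)\,du.\tag{A.1}$$
Completing the square and using the periodicity of $\theta$ gives, for every $u$,
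$$\mathbb E\,e^{2lTX_i}=e^{l^2T}\qquad(l\in\mathbb Z).\tag{A.2}$$
Markov's inequality with $l=\pm1$ yields
$$\Pr(|X_i|\ge x)\le2e^{T-2Tx},\qquad\Pr(\|X\|_\infty\ge x)\le\mu e^{-2T(x-1)}.\tag{A.3}$$

If $u_i=t$, then $\Pr(X_i=t+k)=\varphi(t)^2e^{-T(k^2+2kt)}$, with $\varphi(t)\le1$. For $|t|\le\frac12$, $\tau\ge2$, $c>0$ and $|x|\le y$, we use the elementary bounds
$$\sum_{|k|\ge2}e^{-\tau(k^2+2kt)}\le3e^{-2\tau},\qquad2(\cosh cx-1)\le(x/y)^2e^{cy}.\tag{A.4}$$
With $c=2\tau$ and $y=\frac12$ they give
$$\sum_ke^{-\tau(t+k)^2}\le e^{-\tau t^2}(1+3e^{-\tau}+4t^2).\tag{A.5}$$
For $T\ge6$, take $\tau=T-3$ and use $\theta(t)\ge e^{-Tt^2}$. This gives $\mathbb E\,e^{3|X|^2}\le\exp(7|u|^2+31\mu)$, and hence
$$\Pr(|X|>x)\le\exp(31\mu+7|u|^2-3x^2).\tag{A.6}$$

## A.2 Proof of Theorem 1(i)

Since $\Psi_n(a^\ell,b)\subset\Psi_n(a,b)$ and the upper bound always holds, we may assume $a\ge2$. Let $T\ge6$, and let $R\ge1$ be a parameter.

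**The ladder.** Let $\gamma(t)=\Pr(|X_i|>\frac23)$ when $u_i=t$, extended periodically. Put
$$\tilde\varphi=1_{[-2/3,\,2/3]}\,\varphi/\sqrt{1-\gamma},\qquad\tilde\Phi(\xi)=\prod_i\tilde\varphi(\xi_i).$$
Then $\sum_k\tilde\varphi(t+k)^2=1$, and $\tilde\varphi=1$ on $(-\frac13,\frac13)$. Let $\Pi_0$ project onto the functions $p\tilde\Phi$, where $p$ is periodic and vanishes on $\{u\in Q:|u|>R\}$.

This space contains every function supported in $E=\{\|\xi\|_\infty\le\frac13,\ |\xi|\le R\}$. If $\xi\in u+\mathbb Z^n$ and $\|\xi\|_\infty\le\frac23$, then $|\xi_i|\le2|u_i|$ for each $i$. Thus $1_E\le\Pi_0\le1_{2E}\le1_{aE}\le\Pi_1$, and we have a ladder.

**The bound on $\rho$.** For $|t|\le\frac13$, (A.4) gives
$$\gamma(t)\le2e^{-T}\cosh2Tt+3e^{-2T}\le2e^{-T}+3e^{-2T}+9t^2e^{-T/3}.$$
For $\frac13<|t|\le\frac12$ we have $\gamma(t)\le e^{-T}+3e^{-2T}$. So $\gamma\le2e^{-T/3}$ everywhere, and for $|u|\le R$,
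$$\sum_i\gamma(u_i)\le\nu:=\mu(1+\tfrac32e^{-T})+9R^2e^{-T/3}.$$
Now $P_0(p\tilde\Phi)=p\Phi\prod_i(1-\gamma(\xi_i))^{1/2}$ and $1-\gamma\ge e^{-\gamma/(1-\gamma)}$. Therefore
$$\rho^2\le1-\exp\Big(-\frac{\nu}{1-2e^{-T/3}}\Big).\tag{A.7}$$

**The bound on $\delta_d$ for $d\ge2$.** Since $\Pi_d\ge1_{a^dE}$, (A.1), (A.3) and (A.6) give
$$\delta_d^2\le\mu e^{-2T(a^d/3-1)}+e^{31\mu-(3a^{2d}-7)R^2}.\tag{A.8}$$

**The bound on $\delta_1$.** In one variable, let $\tilde P$ project onto $\tilde V=\{(p\tilde\varphi)(\cdot/a):p\text{ is 1-periodic}\}\cap L^2$. Let $\tilde P^{(i)}$ be $\tilde P$ acting in the $i$-th variable. Then $\Pi_1$ is the product of the $\tilde P^{(i)}$ and of multiplication by the indicator of
$$H=\{\xi:\operatorname{dist}(\xi/a,\mathbb Z^n)\le R\}.$$
These projections commute, because $H$ is $a\mathbb Z^n$-periodic. Hence $I-\Pi_1\le1_{H^c}+\sum_i(I-\tilde P^{(i)})$.

Suppose that in one variable
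$$\|(I-\tilde P)(p\varphi)\|^2\le\int_{-1/2}^{1/2}|p(t)|^2\zeta(t)\,dt$$
for all periodic $p$. As $H$ contains the ball $|\xi|\le2R$, Fubini's theorem and (A.6) then give
$$\delta_1^2\le e^{31\mu-5R^2}+\sup_{u\in Q,\,|u|\le R}\sum_i\zeta(u_i).$$
To find $\zeta$, note that $\tilde V$ contains all functions supported in $[-\frac23,\frac23]$.

*Case $a=2$.* Membership of $\tilde V$ imposes two conditions. The function vanishes outside $[-\frac43,\frac43]$, and for $|t|<\frac13$ its pair of values at $(t+1,t-1)$ is proportional to $(e^{-Tt/4},e^{Tt/4})$.

The values of $p\varphi$ at this pair are $p(t)\varphi(t)e^{-T/2}(e^{-Tt},e^{Tt})$. Their squared distance from the required line is at most $|p(t)|^2$ times
$$e^{-T}\frac{4\sinh^2(3Tt/4)}{2\cosh(Tt/2)}\le e^{-T}\big(\cosh(3Tt/2)-1\big)\le5t^2e^{-T/2}.$$
The probability of $|X_i|>\frac43$ is at most $3e^{-2T}$ if $|t|\le\frac13$. If $|t|>\frac13$, there is one further term, at most $e^{-5T/3}\le5t^2e^{-T/2}$. So $\zeta(t)=3e^{-2T}+5t^2e^{-T/2}$ works, and
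$$\delta_1^2\le e^{31\mu-5R^2}+\tfrac32\mu e^{-T}+5R^2e^{-T/2}.\tag{A.9}$$

*Case $a>2$.* Put $c=(a-2)/4$, so that $(1+c)/a=\frac12-\frac ca$. The interval $|x|\le1+c$ meets each coset of $a\mathbb Z$ at most once. Also $1-\tilde\varphi(y)^2\le e^{-T(1-2|y|)}$ for $|y|\le\frac12$. For $f$ supported in this interval, it follows that
$$\|(I-\tilde P)f\|^2=\int|f(x)|^2\big(1-\tilde\varphi(x/a)^2\big)dx\le e^{-2cT/a}\|f\|^2.$$
Split $p\varphi$ at $|x|=\frac23$ and $|x|=1+c$, and apply (A.3) to the outer part. This shows that $\zeta=2e^{-2cT/a}\gamma+4e^{-T-2cT}$ works. Thus
$$\delta_1^2\le e^{31\mu-5R^2}+2\nu e^{-2cT/a}+2\mu e^{-2cT}.$$

**Conclusion.** Take $R=T$. As $T\to\infty$, uniformly for $\mu\le\mu_*-\epsilon$, we obtain $\rho^2\le1-e^{-\mu}+o(1)$ and $\sum_da^{sd}\delta_d\to0$. Since $1-e^{-\mu_*}=a^{-2s}$, Lemma 1(a) applies for all large $T$. Finally, $\mu\le\mu_*$ forces $T\ge\log(2n/\mu_*)$, so $T$ is large when $n$ is. ∎

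## A.3 Proof of Theorem 1(ii)

Here $a>1$ is arbitrary. Define
$$z(t)=\frac{\cosh2Tt-1}{e^T-1},\qquad Z(\xi)=\frac1n\sum_iz(\xi_i).$$
By (A.2), $\mathbb E\,Z(X)=1$ for every $u$. The power series of $\cosh$ shows that $Z(a\xi)\ge a^2Z(\xi)$.

For $\Lambda\ge1$, the set $K=\{Z\le\Lambda\}$ is compact and convex. It contains $Q$ because $z(\frac12)<1$. Thus $\Pi_j=1_{a^jK}$ is a ladder, and (A.1) gives
$$1-\sigma^2\le\sup_u\Pr(Z(aX)\le\Lambda),\qquad\eta_d^2\le\sup_u\Pr(Z(a^{-d}X)>\Lambda).\tag{A.10}$$

**Small steps.** Let $T\ge6$ and $\Lambda=e^{(a-1)T/2}$. The event $Z(a^{-d}X)>\Lambda$ implies both $Z(X)>a^{2d}\Lambda$ and $\|X\|_\infty>a^d/2$. Hence
$$\eta_d^2\le\min\big(a^{-2d}\Lambda^{-1},\ \mu e^{-T(a^d-2)}\big).\tag{A.11}$$

To bound $\sigma$, set $\kappa=15Te^{-aT}$. We claim that, for every $u$,
$$\mathbb E\big[1-e^{-\kappa z(aX_i)}\big]\ge2e^{-T}(1-8e^{-T}).\tag{A.12}$$
By symmetry assume $u_i=t\in[0,\frac12]$, and put $y=e^{2Tt}\in[1,e^T]$. For $|x|\ge\frac12$,
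$$z(ax)\ge\tfrac13e^{2aT|x|-T}\ge\tfrac13e^{2T|x|+(a-2)T}.$$
So $\kappa z(a(t\mp1))\ge5Ty^{\mp1}$. Keeping only the values $X_i=t\mp1$, the left side of (A.12) is at least
$$\varphi(t)^2e^{-T}\big[y(1-e^{-5T/y})+y^{-1}(1-e^{-5Ty})\big].$$
By (A.4), $\varphi(t)^{-2}\le1+(y+2)e^{-T}$. There are two cases.

- If $y\le5$, the bracket is at least $2(1-e^{-T})$, and $\varphi(t)^2\ge1-7e^{-T}$.
- If $y\ge5$, the first term of the bracket is at least $5(1-e^{-T})$, since it increases with $y$. Also $\varphi(t)^2\ge\frac25$.

This proves (A.12). By independence,
$$\Pr(Z(aX)\le\Lambda)\le e^{\kappa n\Lambda}\prod_i\mathbb E\,e^{-\kappa z(aX_i)}.$$
Since $\kappa n\Lambda=\frac{15}2\mu T/\Lambda$, we obtain
$$1-\sigma^2\le\exp\big(-\mu(1-8e^{-T}-8T/\Lambda)\big).\tag{A.13}$$

Let $T\to\infty$ with $\mu$ in $J=[\mu_*+\epsilon/2,\ \mu_*+\epsilon)$. Then, uniformly, $\sigma^2\ge1-e^{-\mu}-o(1)$. Also $\sum_da^{sd}\eta_d\to0$: use the first bound in (A.11) when $a^d<3$, and the second otherwise. By Lemma 1(b), there is a $T_0$ such that the family is a Riesz sequence whenever $T\ge T_0$ and $\mu\in J$.

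Enlarge $T_0$ so that $2e^{-T_0}<\epsilon/2$. For each $T\ge T_0$, some dimension then has $\mu\in J$. Every dimension with $\mu\ge\mu_*+\epsilon$ is larger, so Lemma 2 proves (ii) for $T\ge T_0$.

**Large steps.** Let $0<T\le T_0$ and take $\Lambda=a$. For a positive integer $q$, the power $z(X_i)^q$ is a linear combination of the exponentials in (A.2). Its mean is therefore the same as if $X_i$ were $N/\sqrt{2T}$, with $N$ standard normal. Since
$$z\big(N/\sqrt{2T}\big)\le\frac{\cosh(\sqrt{2T}N)-1}{T}\le\frac{\cosh(\sqrt{2T_0}N)-1}{T_0},$$
we get $\mathbb E\,z(X_i)^q\le C_q$, uniformly in $u$ and $T\le T_0$. Thus $\operatorname{Var}Z(X)\le C_2/n$, and $\mathbb E\,Z(X)^q\le C_q$ by convexity.

Fix $q>s$. By (A.10) and the inequalities of Chebyshev and Markov,
$$1-\sigma^2\le\sup_u\Pr(Z(X)\le1/a)\le C/n,$$
$$\eta_d^2\le\sup_u\Pr(Z(X)>a^{2d+1})\le C\min(1/n,\ a^{-2qd}).$$
Hence $\sigma\to1$ and $\sum_da^{sd}\eta_d\to0$ as $n\to\infty$, uniformly for $T\le T_0$. Lemmas 1(b) and 2 complete the proof. ∎

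## A.4 Proof of Theorem 2

Here $a=s=2$ and $T=4\pi^2$. We use
$$7.157\times10^{-18}<e^{-T}<7.158\times10^{-18},\qquad e^{-T/2}<2.7\times10^{-9},\qquad e^{-T/3}<2\times10^{-6}.$$

Let $n\le4.4\times10^{15}$, so that $\mu<0.063$, and take $R=2$. Then:

- (A.7) gives $\rho^2\le1-e^{-0.0631}$, so $\rho<0.2473$;
- (A.9) gives $\delta_1<3\times10^{-4}$;
- (A.8) gives $\sum_{d\ge2}4^d\delta_d<10^{-5}$.

Thus $\rho+\sum_d4^d\delta_d<0.249<\frac14$, and Lemma 1(a) applies.

Next let $n=4.59\times10^{15}$, so that $0.065701<\mu<0.066$. By (A.13), $\sigma^2\ge1-e^{-0.0657}$, so $\sigma>0.2521$. By (A.11), $\sum_d4^d\eta_d<1.6\times10^{-4}$. Since $\frac14+10\cdot1.6\times10^{-4}=0.2516$, Lemma 1(b) applies. Lemma 2 covers all larger dimensions. ∎

## A.5 Proof of Theorem 3

We use the normalization of Section 3.1, which does not affect $B/A$.

**The lower bound.** The level $j=0$ alone gives
$$B\ge\sup_u\sum_kh(u+k)^2\ge2nT^se^{-T}=\mu T^s.$$
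We also have $A\le m$ and $B\ge M$, as in Chui and Shi [10]. To see this, apply (3.1) to the normalized indicator $F$ of a ball of radius $\varepsilon$ about $\xi_0\ne0$. A level with $a^j>2\varepsilon$ contributes exactly $\int|F|^2h(a^{-j}\xi)^2d\xi$. Any other level contributes at most $(4\varepsilon a^{-j})^n\sup_{\operatorname{supp}F}h(a^{-j}\xi)^2$, and the sum of these terms tends to $0$ with $\varepsilon$. Hence $A\le\sum_jh(a^j\xi_0)^2\le B$.

**The limit.** Split $h=h1_Q+h1_{Q^c}$. By (3.1), the frame sum of the first part is $\int|F|^2\sum_j(h^21_Q)(a^j\xi)\,d\xi$. Since $Q$ contains the ball of radius $\frac12$, this lies between $(m-o(1))\|F\|^2$ and $M\|F\|^2$ as $T\to\infty$, uniformly in $n$.

For the second part, use (3.2) with $w=|\xi|^{-2}1_{\{|\xi|\ge1/2\}}$. Put $\tau=T-1\ge5$. As $|\xi|^{2s+2}\le C_se^{|\xi|^2}$, its upper frame bound is at most
$$C_{a,s}T^s\sup_{u\in Q}\sum_{k\ne0}e^{-\tau|u+k|^2}.$$
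In one variable, (A.4) and $2(\cosh x-1)\le x^2e^{|x|}$ give
$$\sum_{k\ne0}e^{-\tau(t+k)^2}\le3e^{-\tau}+4\tau^2t^2e^{-\tau/4}\qquad(|t|\le\tfrac12).$$
Sum over the choice of a coordinate with $k_i\ne0$, and apply (A.5) in the other coordinates. This yields
$$\sum_{k\ne0}e^{-\tau|u+k|^2}\le\big(5\mu+4\tau^2e^{-\tau/4}|u|^2\big)e^{5\mu+1-|u|^2}.$$
The upper frame bound of the second part is therefore at most $C_{a,s}e^{5\mu}(\mu T^s+T^{s+2}e^{-T/4})$, which tends to $0$. The triangle inequality in $\ell^2$ now gives $A\ge m-o(1)$ and $B\le M+o(1)$. Together with $A\le m$ and $B\ge M$, this proves $B/A\to M/m$. ∎

# Bibliography

[1] The source thesis, Chapter 2 and Appendix A. See also T. Kugarajah and Q. Zhang, Multidimensional wavelet frames, *IEEE Trans. Neural Networks* 6 (1995).

[2] I. Daubechies, The wavelet transform, time-frequency localization and signal analysis, *IEEE Trans. Inform. Theory* 36 (1990).

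[3] J. Lemvig and J. T. van Velthoven, Criteria for generalized translation-invariant frames, arXiv:1704.06510.

[4] H.-Q. Bui and R. S. Laugesen, Frequency-scale frames and the solution of the Mexican hat problem, *Constr. Approx.* 33 (2011). See also arXiv:1206.2390.

[5] C. de Boor, R. DeVore and A. Ron, Approximation from shift-invariant subspaces of $L_2(\mathbb R^d)$, *Trans. Amer. Math. Soc.* 341 (1994).

[6] V. Maz'ya and G. Schmidt, *Approximate Approximations*, Amer. Math. Soc., 2007.

[7] M. Floater and A. Iske, Multistep scattered data interpolation using compactly supported radial basis functions, *J. Comput. Appl. Math.* 73 (1996).

[8] J. Levesley and S. Hubbert, Convergence of multilevel stationary Gaussian quasi-interpolation, arXiv:1609.02457.

[9] Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992.

[10] C. K. Chui and X. Shi, Inequalities of Littlewood–Paley type for frames and wavelets, *SIAM J. Math. Anal.* 24 (1993).
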